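# Diversification in Offline Contextual Bandits: Competing with Portfolios of Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for off-policy selection scale with the variance of a single candidate policy. A mixture of $M$ candidates can have a variance $M$ times smaller than that of any of its components. We ask what it costs to compete with mixtures at their own variance, and make two contributions. First, we determine the minimax regret against all mixtures of variance at most $V\ge1$, for every sample size $n$. For large $n$ it is of order $\sqrt{VM/(n\ln M)}$, with the logarithm in the denominator, and it tends to zero for some $n=o(M)$. A tuning-free randomized betting rule attains it for arbitrarily dependent, heavy-tailed candidates. The betting rule of Ryu, Kwon, Koppe and Jun does not attain it, nor does any rule whose output has variance $O(V)$. Second, for learning over arbitrary policy classes, we prove a PAC-Bayesian regret bound that replaces the second moment of a random policy by the overlap between two independent random policies. With $K$ actions, this can improve the existing bound by a factor of $\sqrt K$.

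## 1 Introduction

In an offline contextual bandit, a behavior policy has interacted with an environment for $n$ rounds, and a learner must use the log to choose a policy $\pi$ of high value $\mu(\pi)$. Importance weighting gives an unbiased estimate of each value. Its variance $\mathsf V(\pi)$ is large when the log covers $\pi$ poorly. Pessimistic methods therefore maximize a lower confidence bound (LCB), so that only the variance of the comparator enters the regret.

For a set $\Pi$ of $M$ candidates, the betting rule PUB of Ryu et al. (2025) guarantees, with probability at least $1-\delta$,

$$\mu(\pi)-\mu(\hat\pi)\lesssim\sqrt{\frac{\mathsf V(\pi)\ln(Mn/\delta)}{n}}+\frac{\ln(Mn/\delta)}{n}\qquad\text{for all }\pi\in\Pi.\tag{1.1}$$

PUB is built from the universal portfolio of Cover (1991), yet it is measured against one candidate at a time. Portfolios of candidates can be far better covered. Suppose that the behavior policy is uniform over $M$ actions and that each candidate plays one action. Each candidate then typically has variance of order $M$, while the uniform mixture of the best tenth has variance at most $10$. This suggests a question.

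> *How many samples are needed to compete with every mixture of the candidates whose own variance is at most $V$?*

Counting the candidates suggests $V\ln M/\varepsilon^2$ for regret $\varepsilon$. Counting the dimension of their convex hull suggests $VM/\varepsilon^2$. For small $\varepsilon$, the answer is $VM/(\varepsilon^2\ln M)$.

| Rule | Worst-case regret against mixtures of variance at most $V$ |
|---|---|
| PUB (Proposition 3.6) | $\gtrsim\sqrt{VM\ln M/n}$ |
| Any rule whose output has variance $O(V)$ (Theorem 3.5) | $\gtrsim\sqrt{VM/n}$ |
| Any selection rule (Theorem 3.5) | $\gtrsim\sqrt{VM/(n\ln M)}$ |
| PRB (**this paper**, Corollary 3.4) | $\lesssim\sqrt{VM/(n\ln M)}$ |

*Table 1: Regret at constant confidence, for $V\ge1$ and $VM\ln M\le n\le e^M$.*

**Contributions.** First, we propose PRB (**P**essimism via **R**andomized **B**etting). It uses only the importance-weighted rewards, $M$ and $\delta$. Its guarantee improves when many good candidates overlap little (Theorem 3.2). From this we derive the minimax rate

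$$\mathcal R(M,V,n)\triangleq\min\Big\{1,\frac{\lambda_V(1+\lambda_V)}{\ln M}\Big\},\qquad\lambda_V\triangleq\ln\Big(1+\sqrt{VM\ln M/n}\Big).\tag{1.2}$$

The matching lower bound also shows that an optimal rule must sometimes output a policy whose variance exceeds the comparator's by a factor $M^{\Omega(1)}$.

Second, we study Gibbs posteriors built from the logarithmic smoothing, clipping and freezing scores. We show that they benefit from diversification over any policy class (Theorem 4.1).

Related work is discussed in Appendix A, and the proofs are in Appendices B and C.

**Notation.** The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants, which we have not optimized.

## 2 Problem Setting

The log consists of i.i.d. triples $(x_t,a_t,r_t)_{t=1}^n$, where $a_t\sim\pi_{\mathsf{ref}}(\cdot|x_t)$ and $r_t\in[0,1]$. Every candidate is absolutely continuous with respect to $\pi_{\mathsf{ref}}$, and the importance weights need not be bounded. Define

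$$Y_t^\pi\triangleq\frac{\pi(a_t|x_t)}{\pi_{\mathsf{ref}}(a_t|x_t)}r_t,\qquad\mu(\pi)=\mathbb E[Y_1^\pi]\in[0,1],\qquad\langle\pi,\pi'\rangle\triangleq\mathbb E[Y_1^\pi Y_1^{\pi'}]\ge0.$$

We call $\langle\pi,\pi'\rangle$ the *overlap*. The second moment is $\mathsf S(\pi)\triangleq\langle\pi,\pi\rangle$, and the variance is $\mathsf V(\pi)\triangleq\mathsf S(\pi)-\mu(\pi)^2$.

A distribution $\rho$ on $\Pi$ is identified with the mixture policy $\int\pi\,d\rho(\pi)$. Thus

$$\mu(\rho)=\mathbb E_{\pi\sim\rho}\,\mu(\pi),\qquad\mathsf S(\rho)=\mathbb E_{\pi,\pi'\sim\rho}\langle\pi,\pi'\rangle\le\mathsf V(\rho)+1,$$

where $\pi$ and $\pi'$ are independent. A *selection rule* maps the log, possibly at random, to a candidate or a mixture of candidates.

## 3 Off-Policy Selection

In this section $|\Pi|=M\ge2$, $\delta\le1/e$ and $L\triangleq\ln(M/\delta)$. We first construct an LCB for a nonnegative mean, and then analyze the rule that maximizes it.

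### 3.1 A Randomized Betting-Based Lower Confidence Bound

Let $Y_1,\dots,Y_n$ be i.i.d. and nonnegative, with mean $\mu\le1$. A gambler who bets against a candidate mean $\nu$ with *stake* $\beta$ ends with wealth $\prod_t\frac{1+\beta Y_t}{1+\beta\nu}$. This is the constantly rebalanced portfolio of Ryu et al. (2025) with fraction $\beta\nu/(1+\beta\nu)$. We change their construction in two ways.

**Weights chosen in hindsight.** For $\beta\in\mathcal B\triangleq\{1,\frac12,\frac14,\dots\}$, let $T(\beta)\triangleq\sum_t\min\{\beta Y_t,1\}^2$. Set $w(1)\triangleq1$ and $w(\beta)\triangleq\frac{T(\beta)}Le^{-T(\beta)/L}$ for $\beta<1$. The mixture wealth is

$$\mathsf W(\nu)\triangleq\frac1{17}\sum_{\beta\in\mathcal B}w(\beta)\prod_{t=1}^n\frac{1+\beta Y_t}{1+\beta\nu}.$$

The terms decay like $\beta^2$, so $\mathsf W$ is finite, continuous and decreasing on $[0,\infty)$.

**A random threshold.** Following the randomized Markov inequality of Ramdas and Manole (2023), draw $U$ uniformly from $(0,1)$, independently of the data, and set

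$$\hat\mu\triangleq\inf\{\nu\ge0:\mathsf W(\nu)\le Ue^L\}.$$

The weights use the same sample as the bets, but the bound is still valid.

**Proposition 3.1 (Validity).** *We have $\mathbb E[\mathsf W(\mu)]\le1$, and hence $\mathbb P(\hat\mu>\mu)\le\delta/M$.*

### 3.2 Pessimism via Randomized Betting (PRB)

PRB computes $\mathsf W_\pi$ and $\hat\mu(\pi)$ from $Y^\pi_{1:n}$, with an independent $U_\pi$ for each candidate. It returns $\hat\pi\in\arg\max_{\pi\in\Pi}\hat\mu(\pi)$.

For $\nu\ge0$, independence of the thresholds gives

$$\mathbb P\Big(\max_\pi\hat\mu(\pi)\le\nu\,\Big|\,\text{log}\Big)\le\exp\Big(-e^{-L}\sum_\pi\mathsf W_\pi(\nu)\Big).\tag{3.1}$$

Only the *total* wealth matters. At a high stake, one gambler typically ends far below her expected wealth. The total over many nearly independent gamblers stays close to its expectation.

To quantify this, consider a nonempty set $A$ of candidates with $0<\mathsf S(\pi)<\infty$, and define

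$$\Gamma(\pi,\pi')\triangleq\frac{\langle\pi,\pi'\rangle}{\sqrt{\mathsf S(\pi)\mathsf S(\pi')}},\qquad D(A)\triangleq\frac{|A|^2}{\sum_{\pi,\pi'\in A}\Gamma(\pi,\pi')}\in[1,|A|].$$

The number $D(A)$ is an uncentered version of the squared diversification ratio of Choueifaty and Coignard (2008). It equals $1$ for identical policies and $|A|$ for policies that never share an action.

**Theorem 3.2 (Sets of candidates).** *For each such $A$, let*

$$G\triangleq\ln\frac{M}{|A|\delta},\quad h\triangleq G+\ln D(A),\quad\ell_\pi\triangleq\ln\Big(1+\sqrt{\frac{\mathsf S(\pi)h}n}\Big),\quad J_\pi\triangleq G+\ln\frac{(1+\ell_\pi)L}h.$$

*There is a universal constant $C$ such that, with probability at least $1-2\delta$, for all such $A$,*

$$\mu(\hat\pi)\ge\hat\mu(\hat\pi)\ge\min_{\pi\in A}\Big\{\mu(\pi)-C\Big(\frac{J_\pi\ell_\pi}h+\frac Ln\Big)\Big\}.$$

For a singleton, the loss is $O(\sqrt{\mathsf S(\pi)L/n}+L/n)$. When $\ell_\pi\le1$ and $G\ge\ln L$, the main term is of order

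$$\sqrt{\frac{\mathsf S(\pi)G}n}\cdot\sqrt{\frac G{G+\ln D(A)}}.$$

The first factor is the usual PAC-Bayesian rate. The second is the gain from diversification. Applying the theorem to suitable subsets of the support of a mixture gives the main upper bound.

**Theorem 3.3 (Mixtures).** *With probability at least $1-2\delta$, every mixture $\rho$ satisfies*

$$\mu(\rho)-\mu(\hat\pi)\lesssim\frac{\lambda\,(\lambda+\ln(1/\delta))}L+\frac Ln,\qquad\lambda\triangleq\ln\Big(1+\sqrt{\mathsf S(\rho)ML/n}\Big).$$

**Corollary 3.4.** *Run PRB with $\delta=1/8$. With probability at least $3/4$, for all $V\ge1$ and all $\rho$ with $\mathsf V(\rho)\le V$, we have $\mu(\rho)-\mu(\hat\pi)\lesssim\mathcal R(M,V,n)$.*

The maximum of two LCBs is an LCB whose failure probability is at most the sum of theirs. Scoring each candidate by the larger of its PRB and PUB bounds therefore gives (1.1) and Theorem 3.3 together.

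### 3.3 Lower Bounds

**Theorem 3.5 (Optimality).** *There are universal constants $c>0$ and $M_0$ with the following property. Let $M\ge M_0$, $V\ge1$ and $n\ge1$, and consider any selection rule with output $\hat\rho$. The rule may know $V$, $\pi_{\mathsf{ref}}$ and the context distribution. Each statement below holds with probability at least $1/2$ on some instance with an optimal mixture $\rho^\star$ satisfying $\mathsf S(\rho^\star)\le V$.*

1. *The regret satisfies $\mu(\rho^\star)-\mu(\hat\rho)\ge c\,\mathcal R(M,V,n)$.*
2. *Given $R\ge1$ with $n\ge VM\ln(eR)$, either $\mathsf S(\hat\rho)>RV$ or $\mu(\rho^\star)-\mu(\hat\rho)\ge c\sqrt{VM/(n\ln(eR))}$.*

Thus (1.2) is the minimax rate. Up to constant factors, the sample complexity of a small regret $\varepsilon$ is

$$\frac{VM}{\varepsilon^2\ln M}\quad\text{if }\varepsilon\le\frac1{\ln M},\qquad\qquad VM\ln M\cdot e^{-\Theta(\sqrt{\varepsilon\ln M})}\quad\text{otherwise}.$$

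By the second statement, searching only among well-covered mixtures is suboptimal, even when one of them is known to be optimal.

Finally, the gap to PUB does not come from its analysis. We consider the pCRP$^\star$ version used in the experiments of Ryu et al. (2025), at level $\delta/M$ per candidate. Its LCB exceeds $\nu$ exactly when

$$\sup_{b\in(0,1)}\prod_t\Big(1-b+\frac{bY_t}\nu\Big)>\sqrt{\pi(n+1)}\,\frac M\delta.\tag{3.2}$$

**Proposition 3.6 (PUB).** *Let $M\ge M_0$, $V\ge1$, $\sqrt M\le n\le e^M$ and $\delta\ge1/M$. There is an instance with an optimal mixture of second moment at most $V$ on which, with probability at least $1/2$, PUB has regret $\gtrsim\min\{1,\sqrt{VM\ln M/n}\}$.*

## 4 Off-Policy Learning

Now let $\Pi$ be any measurable policy class, with a prior $q$. Given $\beta>0$ and a score function $\phi$, the learner outputs the Gibbs posterior

$$d\hat\rho(\pi)\propto\exp\Big(\sum_{t=1}^n\phi(\beta Y_t^\pi)\Big)dq(\pi).$$

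We assume that

$$\ln(1+x\mathbf 1\{x\le1\})\le\phi(x)\le\ln(1+x).\tag{4.1}$$

The two ends are the freezing score of Ryu et al. (2025) and the logarithmic smoothing of Sakhi et al. (2024). Clipping lies between them.

**Main result.** Define the frozen part of the value and the log-moment generating function of the overlap by

$$B_\beta(\rho)\triangleq\mathbb E_{\pi\sim\rho}\mathbb E\big[Y_1^\pi\mathbf 1\{\beta Y_1^\pi>1\}\big],\qquad\Omega_\beta(\rho)\triangleq\ln\mathbb E_{\pi,\pi'\sim\rho}\,e^{8n\beta^2\langle\pi,\pi'\rangle}.$$

**Theorem 4.1 (Learning).** *Under (4.1), for any mixture $\rho$ and any $\delta\in(0,1)$, with probability at least $1-2\delta$,*

$$\mu(\rho)-\mu(\hat\rho)\le B_\beta(\rho)+\frac{8\,\Omega_\beta(\rho)+4\,\mathrm{KL}(\rho\|q)+10\ln(1/\delta)+76}{n\beta}.$$

The corresponding bound of Sakhi et al. (2024) pays a smoothed version of $\beta\,\mathbb E_{\pi\sim\rho}\mathsf S(\pi)$, the average of the second moments. If $\mathsf S(\pi)\le s$ on the support of $\rho$, then $B_\beta$ and $\Omega_\beta/(n\beta)$ are $O(\beta s)$, which recovers the usual rate. If the overlap concentrates, then $\Omega_\beta/(n\beta)$ is of order $\beta\,\mathsf S(\rho)$, the second moment of the average.

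For example, take $d$ equally likely contexts and propensities at least $1/K$. Let $\Pi$ contain all deterministic policies, and represent a stochastic comparator by a product measure $\rho$. The overlap is then a sum of $d$ independent terms in $[0,K/d]$, with total mean $\mathsf S(\rho)$. Since $e^y\le1+2y$ on $[0,1]$, we have $\Omega_\beta\le16n\beta^2\mathsf S(\rho)$ whenever $8n\beta^2K\le d$. Also, $B_\beta=0$ whenever $\beta\le1/K$. With $H\triangleq\mathrm{KL}(\rho\|q)+\ln(e/\delta)$, the best such $\beta$ gives

$$\mu(\rho)-\mu(\hat\rho)\lesssim\sqrt{\frac{\mathsf S(\rho)H}n}+H\sqrt{\frac K{nd}}+\frac{HK}n.$$

This is $O(\sqrt{H/n})$ when $\mathsf S(\rho)=O(1)$, $d\ge HK$ and $n\ge HK^2$. Under uniform logging with rewards of constant order, the earlier bound is of order $\sqrt{KH/n}$ at its best $\beta$.

## 5 Conclusion

We have determined the price of competing with portfolios of policies, and shown that a betting rule attains it without estimating any covariance. Three questions remain. The minimax rate is sharp at constant confidence, and we do not know its optimal dependence on $\delta$. The range $V\ll1$, where negative correlations matter, needs different arguments. Finally, our lower bounds concern rules that output mixtures of the candidates, and other outputs might do better when $n\ll VM$.

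## Appendix A. Related Work

**Guarantees against a single policy.** Pessimism under single-policy coverage was analyzed by Rashidinejad et al. (2021), Jin et al. (2022), Gabbianelli et al. (2024), Sakhi et al. (2024) and Ryu et al. (2025). Nonnegativity of overlaps gives $\mathbb E_{\pi\sim\rho}\sqrt{\mathsf S(\pi)}\le\sqrt{M\mathsf S(\rho)}$. Averaging a single-policy bound of order $\sqrt{\mathsf S(\pi)\ln M/n}$ therefore gives $\sqrt{VM\ln M/n}$.

**Betting-based confidence bounds.** One-sided betting for off-policy inference was developed by Waudby-Smith et al. (2022). Orabona and Jun (2024) derived confidence bounds from universal portfolios. Ming et al. (2026) proved that, at a fixed sample size, the best constant bet needs no regret penalty. We therefore claim no novelty for the absence of $\ln n$ in the singleton case of Theorem 3.2. Randomized selection was linked to multiple testing by Blanchard and Fleuret (2007).

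**Many good arms.** The closest result is due to Ji et al. (2026). For $M$ uniformly logged arms, of which $m$ are suboptimal, they prove a large-sample lower bound of order $m/\sqrt{nM\ln M}$ and analyze the empirically best arm. With $m=M/2$, their bound gives the large-sample, constant-$V$ case of Theorem 3.5(1). Corollary 3.4 shows that this logarithm in the denominator is attainable, even with unknown unequal variances, heavy tails and arbitrary dependence. To our knowledge, the small-sample regime of (1.2) and Theorem 3.5(2) are also new.

**PAC-Bayesian learning and partition functions.** PAC-Bayesian off-policy learning was studied by London and Sandler (2019), Gabbianelli et al. (2024) and Sakhi et al. (2024). Their regret analyses, where given, evaluate the objective at a fixed comparator. We instead bound the partition function from below by the second moment method, as is done for the random energy model of Derrida (1981). Lemma C.1 adapts an argument of Talagrand (2003, Chapter 2), who combines a second moment bound with concentration to control the lower tail of a free energy.

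## Appendix B. Deferred Proofs for Off-Policy Selection

For one stream $Y_{1:n}$ and any $\beta>0$, let

$$Z_\beta\triangleq\prod_t\frac{1+\beta Y_t}{1+\beta\mu},\qquad\kappa(\beta)\triangleq n\,\mathbb E\min\{(\beta Y_1)^2,\beta Y_1\}.$$

Let $\mathbb Q_\beta$ be the product measure with density $Z_\beta$. We use two facts:

$$2\kappa(\beta)\le\kappa(2\beta)\le4\kappa(\beta),\qquad\tfrac12\kappa(\beta)\le\mathbb E_{\mathbb Q_\beta}T(\beta)\le2\kappa(\beta)\ \text{ for }\beta\le1.\tag{B.1}$$

The second holds because $(1+x)\min\{x,1\}^2$ is between one and two times $\min\{x^2,x\}$, and $1\le1+\beta\mu\le2$.

We also use the Chernoff bounds for a sum $T$ of independent $[0,1]$-valued variables. If $\mathbb ET\ge m$, then $\mathbb P(T\le m/2)\le e^{-m/8}$. If $\mathbb ET\le m$, then $\mathbb P(T\ge2m)\le e^{-m/3}$.

### B.1 Proof of Proposition 3.1 (Validity)

We have $17\,\mathbb E\mathsf W(\mu)=\sum_\beta\mathbb E_{\mathbb Q_\beta}w(\beta)$, and the term $\beta=1$ equals one.

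Fix $\beta<1$. Let $\psi=\min\{\beta Y_1,1\}^2$ and $m=\mathbb E_{\mathbb Q_\beta}T(\beta)$. The variables $\psi$ and $e^{-\psi/L}$ are negatively correlated, and $e^{-\psi/L}\le1-\psi/(2L)$. Hence

$$\mathbb E_{\mathbb Q_\beta}w(\beta)\le\frac mL\big(\mathbb E_{\mathbb Q_\beta}e^{-\psi/L}\big)^n\le\frac mLe^{-m/(2L)}\le8ye^{-y}\le16\int_{y/2}^ye^{-v}dv,$$

where $y=\kappa(\beta)/(4L)$. By (B.1), the intervals $(y/2,y]$ are disjoint for different $\beta$. These terms therefore sum to at most $16$.

Finally, $\mathbb P(\hat\mu>\mu)=\mathbb P(U<e^{-L}\mathsf W(\mu))\le e^{-L}$. ∎

### B.2 Proof of Theorem 3.2 (Sets of Candidates)

The two lemmas used here are proved in Appendix B.3. Take $c=2^{-12}$, $c_1=2^{-23}$ and $C=2^{46}$.

By Proposition 3.1, all LCBs are valid with probability at least $1-\delta$. It remains to prove the second inequality for the deterministic set $A$ that maximizes its right-hand side. Write

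$$k=|A|,\qquad\varepsilon_\pi=C(J_\pi\ell_\pi/h+L/n),\qquad\nu=\min_{\pi\in A}\{\mu(\pi)-\varepsilon_\pi\}.$$

Note that $1\le G\le h\le L$ and $ke^{-L}=e^{-G}\le\delta$. We may assume $\nu>0$, which implies $G\ell_\pi\le h/C$ on $A$. We will show that

$$\mathbb P\Big(\sum_{\pi\in A}\mathsf W_\pi(\nu)<\frac k4e^{4G}\Big)\le\frac12e^{-G}.\tag{B.2}$$

This suffices by (3.1), since $\exp(-e^{3G}/4)\le e^{-G}/2$.

Call $\pi\in A$ *easy* if some $\beta_1\in\mathcal B$ satisfies $\kappa(\beta_1)\le h$ and $n\beta_1\varepsilon_\pi\ge1000h+\ln(L/h)$. Otherwise call it *hard*.

**Step 1: A base stake.** Fix $\pi\in A$ and drop it from the notation. Let $\beta_0$ be the integer power of two with $ch/2<n\beta_0\ell\le ch$, and let $\kappa_0=2ch/(1+\ell)$. Since $\mathsf Sh/n=(e^\ell-1)^2$,

$$n\beta_0^2\mathsf S\le c^2h\Big(\frac{e^\ell-1}\ell\Big)^2\le c^2he^{2\ell}.$$

If $\ell\le1$, this gives $\kappa(\beta_0)\le3c^2h$. If $\ell\ge1$, then $\kappa(\beta_0)\le n\beta_0\le ch/\ell$. In both cases,

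$$\kappa(\beta_0)\le\kappa_0,\qquad n\beta_0^2\mathsf S\le\kappa_0e^{3\ell},\qquad n\beta_0\varepsilon\ge cCJ/2.\tag{B.3}$$

Let $\gamma\ge1$ be a power of two with $\kappa(\gamma\beta_0)\le h$. Then

$$\gamma\beta_0\ge1\ \text{ or }\ \gamma G\ge c_1h\quad\Longrightarrow\quad\pi\text{ is easy}.\tag{B.4}$$

Indeed, if $\gamma\beta_0\ge1$, take $\beta_1=1$ and use $n\varepsilon\ge CL$. Otherwise take $\beta_1=\gamma\beta_0$ and use $n\beta_1\varepsilon\ge\frac{cC}2(c_1h+\ln(L/h))$.

**Step 2: A stake for each hard candidate.** Suppose $\pi$ is hard. By (B.4) with $\gamma=1$, we have $G<c_1h$.

Let $\gamma\ge1$ be the smallest power of two with $\kappa(\gamma\beta_0)\ge\kappa_0/\gamma+160G$. It exists by (B.1), and $\gamma\ge2$ by (B.3). Put $\beta=\gamma\beta_0$ and $\kappa=\kappa(\beta)$. Minimality and (B.1) give

$$\kappa_0/\gamma+160G\le\kappa\le8\kappa_0/\gamma+640G\le h.$$

Now (B.4) forces $\beta<1$ and $\gamma<h/G$. By (B.3), the ratio $\xi=n\beta^2\mathsf S/\kappa$ is at most $\gamma^3e^{3\ell}$. Using $1+\ell+\ln\gamma\le(1+\ell)\gamma$,

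$$\begin{aligned}\kappa(1+\ln\xi)&\le3(8\kappa_0/\gamma+640G)(1+\ell+\ln\gamma)\\&\le48ch+1920\big(G\ln(eh/G)+G\ell\big)\\&\le\big(48c+1920c_1\ln(e/c_1)+1920/C\big)h\le h/32.\end{aligned}$$

Lemma B.2 therefore applies. Let $E$ be its event and set $F_\pi=Z_\beta\mathbf 1_E$. Then

$$0\le F_\pi\le e^{h/8},\qquad\mathbb EF_\pi\ge1-3e^{-10G},\qquad n\beta^2\mathsf S\le e^{h/32}.\tag{B.5}$$

On $E$ we have $w(\beta)\ge\kappa_0/(4e\gamma L)\ge ce^{-J}/(2e\gamma)$. Also, $\ln\frac{1+\beta\mu}{1+\beta\nu}\ge\beta\varepsilon/2$. Keeping only the stake $\beta$ in the mixture wealth and using (B.3),

$$\mathsf W_\pi(\nu)\ge\frac c{34e\gamma}\exp\Big(\Big(\frac{cC\gamma}4-1\Big)J\Big)F_\pi\ge e^{4G}F_\pi.\tag{B.6}$$

**Step 3: Pooling.** We distinguish two cases.

*Case 1: at least half of $A$ is easy.* By Lemma B.1, each easy candidate has $\mathsf W_\pi(\nu)\ge e^{4G}$ except with probability $3e^{-10h}$. By Markov's inequality, at least half of them do so except with probability $6e^{-10h}$. This gives (B.2).

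*Case 2: the set $A'$ of hard candidates has size at least $k/2$.* Let $\pi,\pi'\in A'$ have stakes $\beta,\beta'$ and normalized wealths $Z,Z'$. Independence across rounds gives

$$\mathbb E[ZZ']\le(1+\beta\beta'\langle\pi,\pi'\rangle)^n\le\exp\big(e^{h/32}\Gamma(\pi,\pi')\big).$$

We also have $F_\pi F_{\pi'}\le e^{h/4}$. Since $\min\{e^{h/4},e^y\}\le1+2e^{h/4}y$ for $y\ge0$,

$$\mathbb E[F_\pi F_{\pi'}]\le1+2e^{h/2}\Gamma(\pi,\pi').$$

The average of $\Gamma$ over $A'\times A'$ is at most $4/D(A)=4e^{G-h}$. The average $\bar F$ of $F_\pi$ over $A'$ therefore satisfies

$$\mathbb E(\bar F-1)^2\le8e^{G-h/2}+6e^{-10G}\le14e^{-10G},$$

where we used $G<c_1h$. Thus $\mathbb P(\bar F<1/2)\le56e^{-10G}\le e^{-G}/2$. Together with (B.6), this gives (B.2). ∎

### B.3 Technical Lemmas

In both lemmas, $1\le h\le L$.

**Lemma B.1.** *Suppose that $\beta_1\in\mathcal B$ and $\nu\ge0$ satisfy $\kappa(\beta_1)\le h$ and $n\beta_1(\mu-\nu)\ge1000h+\ln(L/h)$. Then $\mathsf W(\nu)\ge e^{4h}$ with probability at least $1-3e^{-10h}$.*

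*Proof.* Let $\beta$ be the largest element of $\mathcal B$ with $\mathbb ET(\beta)\le320h$. Since $\mathbb ET(\beta_1)\le\kappa(\beta_1)$, we have $\beta\ge\beta_1$.

If $\beta<1$, then $\mathbb ET(\beta)\ge\mathbb ET(2\beta)/4>80h$. Hence $40h\le T(\beta)\le640h$ except with probability $2e^{-10h}$. On this event $w(\beta)\ge(h/L)e^{-640}$, and the same bound is trivial if $\beta=1$.

Splitting according to whether $\beta_1Y_1\ge1$ gives

$$\kappa(\beta)\le\frac\beta{\beta_1}\big(\kappa(\beta_1)+\mathbb ET(\beta)\big)\le321h\frac\beta{\beta_1}.$$

The identity $\frac1{1+x}=1-x+\frac{x^2}{1+x}$ gives $\mathbb E\prod_t(1+\beta Y_t)^{-1}\le e^{-n\beta\mu+\kappa(\beta)}$. By Markov's inequality, $\sum_t\ln(1+\beta Y_t)\ge n\beta\mu-\kappa(\beta)-10h$ except with probability $e^{-10h}$. On both events,

$$\ln\mathsf W(\nu)\ge\frac\beta{\beta_1}\big(n\beta_1(\mu-\nu)-321h\big)-10h-643-\ln\frac Lh\ge26h.\qquad∎$$

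**Lemma B.2.** *Let $\beta\in\mathcal B\setminus\{1\}$, $\kappa=\kappa(\beta)\ge1$ and $\xi=n\beta^2\mathbb E[Y_1^2]/\kappa$. Suppose that $\kappa(1+\ln\xi)\le h/32$. Then $n\beta^2\mathbb E[Y_1^2]\le e^{h/32}$. Moreover, there is an event $E$ with $\mathbb Q_\beta(E)\ge1-3e^{-\kappa/16}$ on which $Z_\beta\le e^{h/8}$ and $w(\beta)\ge\kappa/(4eL)$.*

*Proof.* Since $\xi\ge1$, the first claim follows from $\ln(\kappa\xi)\le\kappa(1+\ln\xi)$.

Let $E=\{\kappa/4\le T(\beta)\le4\kappa,\ Z_\beta\le e^{h/8}\}$. The bound on $w$ holds because $4\kappa\le L$. By (B.1) and the Chernoff bounds, the condition on $T$ fails with $\mathbb Q_\beta$-probability at most $2e^{-\kappa/16}$.

Put $\theta=1/(1+\ln\xi)\in(0,1]$. For $x\ge0$, comparing derivatives gives

$$(1+x)^{1+\theta}-1-(1+\theta)x\le\min\{x^2,x^{1+\theta}\}=\min\{x^2,x\}^{1-\theta}(x^2)^\theta.$$

Also, $(1+\beta\mu)^{1+\theta}\ge1+(1+\theta)\beta\mu$. Hölder's inequality now yields $\mathbb EZ_\beta^{1+\theta}\le\exp(\kappa\xi^\theta)\le\exp(e\kappa)$. Since $\theta h/8\ge4\kappa$,

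$$\mathbb Q_\beta(Z_\beta>e^{h/8})\le e^{-\theta h/8}\,\mathbb EZ_\beta^{1+\theta}\le e^{-\kappa}.\qquad∎$$

### B.4 Proofs of Theorem 3.3 and Corollary 3.4 (Mixtures)

Work on the event of Theorem 3.2, and assume $0<\mathsf S(\rho)<\infty$, as the claim is otherwise trivial. Candidates with $\mathsf S(\pi)=0$ have value zero. We may therefore restrict all sums to candidates with $\rho_\pi>0$ and $\mathsf S(\pi)>0$. Their second moments are finite. Put

$$\Lambda=\ln\frac1\delta,\qquad y_\pi=\sqrt{\frac{\mathsf S(\pi)L}n},\qquad\bar\ell_\pi=\ln(1+y_\pi).$$

If $D(A)\ge\sqrt{|A|}$, then $h\ge L/2$. By Theorem 3.2, some $\pi\in A$ then satisfies

$$\mu(\pi)-\mu(\hat\pi)\le\frac{4C}L(\Lambda+g+\bar\ell_\pi)\bar\ell_\pi+\frac{CL}n\tag{B.7}$$

with $g=\ln(M/|A|)$. In particular, every candidate satisfies (B.7) with $g=\ln M$.

**A diversified core.** Let $\alpha_\pi=\rho_\pi\sqrt{\mathsf S(\pi)/\mathsf S(\rho)}$, so that $\sum_{\pi,\pi'}\alpha_\pi\alpha_{\pi'}\Gamma(\pi,\pi')=1$. All terms are nonnegative. Hence $\sum_\pi\alpha_\pi^2\le1$, and the core $A_0=\{\pi:\alpha_\pi\ge M^{-3/5}\}$ satisfies $\sum_{\pi,\pi'\in A_0}\Gamma(\pi,\pi')\le M^{6/5}$. Every $A\subseteq A_0$ with $|A|\ge M^{4/5}$ therefore has $D(A)\ge\sqrt{|A|}$.

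Start from $A_0$. While the current set has size $k\ge M^{4/5}$, remove a candidate satisfying (B.7) for that set and give it rank $k$. Assign the unused ranks in $\{1,\dots,|A_0|\}$ to the remaining candidates arbitrarily.

Set $g_\pi=5\ln(M/k)$ for the candidate of rank $k$, and $g_\pi=\ln M$ outside the core. Every candidate satisfies (B.7) with $g=g_\pi$, because $5\ln(M/k)\ge\ln M$ when $k<M^{4/5}$.

**Averaging.** Let $z_\pi=y_\pi e^{g_\pi/20}$ and $u=\sqrt{\mathsf S(\rho)ML/n}$. Since $\rho_\pi y_\pi=\alpha_\pi u/\sqrt M$, the Cauchy–Schwarz inequality gives

$$\sum_\pi\rho_\pi z_\pi\le\frac u{\sqrt M}\Big[\Big(\sum_{k\le M}\sqrt{M/k}\Big)^{1/2}+M^{2/5+1/20}\Big]\le3u.$$

Fix $\pi$ and write $\zeta=\ln(1+z_\pi)\ge\bar\ell_\pi$ and $v=g_\pi/20$. If $v\le\zeta$, then $v\bar\ell_\pi\le\zeta^2$. If $v>\zeta$, then $\bar\ell_\pi\le z_\pi e^{-v}\le\zeta e^{-(v-\zeta)}$, so $v\bar\ell_\pi\le\zeta^2+\zeta$. In either case,

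$$(\Lambda+g_\pi+\bar\ell_\pi)\bar\ell_\pi\le\Lambda\zeta+21(\zeta^2+2\zeta).$$

The right-hand side is increasing and concave in $z_\pi$, and vanishes at zero. By Jensen's inequality and $\ln(1+3u)\le3\lambda$, its $\rho$-average is at most $189\lambda(\lambda+\Lambda)$. Averaging (B.7) proves Theorem 3.3.

For Corollary 3.4, we have $\mathsf S(\rho)\le2V$ and $L\asymp\ln M$. Regret is at most one, so it remains to absorb the term $L/n$. Let $u_V=\sqrt{VM\ln M/n}$. If $u_V>M^{1/4}$, then $\mathcal R\gtrsim1$. Otherwise,

$$\frac Ln\lesssim\frac{u_V^2}M\le\frac{\min\{u_V,1\}}{\sqrt M}\lesssim\frac{\lambda_V}{\ln M}.\qquad∎$$

### B.5 Proof of Theorem 3.5 (Optimality)

**Construction.** Fix $\tau\ge100$ and $b\ge\ln\tau$, to be chosen below. Set $k=M/\tau$, $K=\lceil200Vk\rceil$, $r_0=1/21$ and

$$\Delta=\min\Big\{\frac14,\ \frac{\ln\tau}{10b}\ln\Big(1+\sqrt{Kb/n}\Big)\Big\}.$$

The context $x$ is uniform on $\{1,\dots,K\}^M$, and candidate $i$ plays action $x_i$. The behavior policy is uniform on $\{1,\dots,K\}$.

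A hidden set $A$ contains each candidate independently with probability $1/\tau$. Rewards take values in $\{0,r_0\}$. The probability of $r_0$ is $\frac12+\Delta$ if some member of $A$ plays the chosen action, and $\frac12$ otherwise.

For the choices of $\tau$ below and large $M_0$, we have $k/2\le|A|\le2k$ with probability at least $0.95$. In that case, the uniform mixture $\rho^\star$ on $A$ is optimal, and

$$\mathsf S(\rho^\star)\le r_0^2(K/|A|+1)\le V.$$

Each candidate outside $A$ has regret at least $r_0\Delta(1-|A|/K)\ge0.99r_0\Delta$.

**Change of measure.** Let $\mathbb E_i$ denote expectation given $i\notin A$. Given the other memberships, let $\mathcal L_i$ be the likelihood ratio of the log under $i\in A$ against $i\notin A$.

A round contributes to $\mathcal L_i$ only if $i$ plays the logged action and no other member of $A$ does. This has probability at most $1/K$. Under $\mathbb E_i$, such a round contributes a factor $1\pm2\Delta$ with a fair sign.

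Take $m=1+4b/\ln\tau\le5b/\ln\tau$. Since $\cosh(\ln(1+z))-1\le z^2$,

$$\mathbb E_i\mathcal L_i^m\le\exp\Big(\frac nK\big(\cosh(2\Delta m)-1\big)\Big)\le e^b.$$

The event $N_i=\{i\in A,\ \mathcal L_i>\sqrt\tau\}$ therefore has probability at most $\tau^{-1}\tau^{-(m-1)/2}e^b=e^{-b}/\tau$. Moreover,

$$\mathbb E\big[\hat\rho_i\mathbf 1\{i\in A,\ \mathcal L_i\le\sqrt\tau\}\big]\le\frac{\sqrt\tau}\tau\mathbb E_i\hat\rho_i\le\frac{\sqrt\tau}{\tau-1}\mathbb E\hat\rho_i.$$

Let $\mathcal E=\{M\sum_i\hat\rho_i^2\le e^b\}$. Summing over $i$ and applying the Cauchy–Schwarz inequality to the terms on $N_i$,

$$\mathbb E[\hat\rho(A)\mathbf 1_{\mathcal E}]\le\frac{\sqrt\tau}{\tau-1}+\sqrt{\frac{e^b}M\sum_i\mathbb P(N_i)}\le\frac{10}{99}+\frac1{10}.$$

Thus $\mathbb P(\mathcal E,\ \hat\rho(A)\ge\frac12)<0.41$. By averaging, there is a fixed $A$ with $k/2\le|A|\le2k$ for which, with probability at least $1/2$, either $\mathcal E$ fails or the regret is at least $r_0\Delta/3$.

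**Statement 1.** Take $b=\ln M$, so that $\mathcal E$ always holds. Take $\tau=100(1+\min\{u_V,M^{1/4}\})$, which is at most $M$ for large $M$. Then $Kb/n\ge u_V^2/(1+u_V)$, so

$$\ln\Big(1+\sqrt{Kb/n}\Big)\ge\frac{\lambda_V}2,\qquad\ln\tau\ge1+\min\Big\{\lambda_V,\frac{\ln M}4\Big\}.$$

Hence $\Delta\gtrsim\mathcal R(M,V,n)$.

**Statement 2.** Take $\tau=100$ and $b=\ln(441R)$. Nonnegativity of overlaps gives

$$\mathsf S(\hat\rho)\ge\frac{r_0^2K}2\sum_i\hat\rho_i^2\ge\frac{VM}{441}\sum_i\hat\rho_i^2.$$

So $\mathsf S(\hat\rho)>RV$ whenever $\mathcal E$ fails. The assumption on $n$ gives $Kb/n\le21$, and hence $\Delta\gtrsim\sqrt{VM/(n\ln(eR))}$. ∎

### B.6 Proof of Proposition 3.6 (PUB)

Let $\eta=c_2\min\{1,\sqrt{VM\ln M/n}\}$ for a small universal constant $c_2\le1/2$. There is one context, and each candidate plays its own action.

There are $M-1$ rare actions, each with propensity $p=1/(2VM)$ and reward $1/2$. Their uniform mixture is optimal and has second moment at most $V$. The remaining action has propensity $p_0\ge1/2$ and reward $(1-\eta/2)/2$. Put $\nu=(1-\eta)/2$.

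Consider an action with propensity $\bar p$, reward $r$ and empirical frequency $\hat p$, and let $p'=\bar p\nu/r$. The product in (3.2) is the likelihood ratio of $\mathrm{Bern}(p'+b(1-p'))$ against $\mathrm{Bern}(p')$. Its supremum is $\exp(n\,\mathrm{kl}(\hat p,p'))$ if $\hat p\ge p'$, and $1$ otherwise, where $\mathrm{kl}$ is the Bernoulli divergence.

For a rare action, $p'=(1-\eta)p$. By Chernoff's bound, (3.2) has probability at most $M^{-5/4}$ under $\mathrm{Bern}(p')$. The one-round likelihood ratio of $p$ against $p'$ is at most $2$, has mean one, and has variance at most $4p\eta^2$. Its tenth moment is therefore $1+O(p\eta^2)$. By Hölder's inequality, the true probability of (3.2) is at most

$$M^{-9/8}e^{O(np\eta^2)}\le M^{-17/16}$$

for small $c_2$. All rare actions thus have LCB at most $\nu$, except with probability $M^{-1/16}$.

For the common action, $p_0-p'\ge\eta/4$. By Hoeffding's and Pinsker's inequalities, its log-wealth is at least $n\eta^2/32$, except with probability $e^{-n\eta^2/32}$. The logarithm of the threshold in (3.2) is $O(\ln n)$, which is $o(n\eta^2)$ in the stated range as $M\to\infty$. Its LCB therefore exceeds $\nu$. PUB selects this action and has regret $\eta/4$. ∎

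## Appendix C. Deferred Proofs for Off-Policy Learning

Let $X_t^\pi=\beta Y_t^\pi\mathbf 1\{\beta Y_t^\pi\le1\}\in[0,1]$ be the frozen rewards, and let $m_\pi=\mathbb EX_1^\pi$. For a distribution $\sigma$ on $\Pi$, define

$$Z(\sigma)\triangleq\int\prod_t\frac{1+X_t^\pi}{1+m_\pi}\,d\sigma(\pi).$$

### C.1 Lower Tail of the Pooled Wealth

We use the convex distance inequality (Talagrand, 1995, Theorem 4.1.1). For a product measure and a set $\mathcal F$, let $d(z,\mathcal F)=\sup_{\alpha\ge0,\|\alpha\|_2\le1}\inf_{z'\in\mathcal F}\sum_{t:z_t\ne z'_t}\alpha_t$. Then $\mathbb P(\mathcal F)\,\mathbb P(d(\cdot,\mathcal F)\ge v)\le e^{-v^2/4}$ for all $v\ge0$.

**Lemma C.1.** *With probability at least $1-\delta$, we have $\ln Z(\sigma)\ge-4\big(\Omega_\beta(\sigma)+\ln(8/\delta)\big)$.*

*Proof.* Write $Z=Z(\sigma)$ and $\Omega=\Omega_\beta(\sigma)$, which we may assume finite, and let $b=\Omega+\ln(8/\delta)$. Let $\tilde\sigma$ be $\sigma$ reweighted by the integrand of $Z$, and let $\alpha_t=\mathbb E_{\pi\sim\tilde\sigma}X_t^\pi$. Jensen's inequality under $\tilde\sigma\otimes\tilde\sigma$ gives

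$$Z^2e^{\|\alpha\|_2^2}\le\iint\prod_t\frac{(1+X_t^\pi)(1+X_t^{\pi'})\,e^{X_t^\pi X_t^{\pi'}}}{(1+m_\pi)(1+m_{\pi'})}\,d\sigma(\pi)\,d\sigma(\pi').$$

For $x,x'\in[0,1]$, we have $(1+x)(1+x')e^{xx'}\le1+x+x'+8xx'$. Each factor therefore has expectation at most $1+8\beta^2\langle\pi,\pi'\rangle$, and $\mathbb E[Z^2e^{\|\alpha\|_2^2}]\le e^\Omega$.

Since $\mathbb EZ=1$, the Paley–Zygmund inequality gives $\mathbb P(Z\ge\frac12)\ge e^{-\Omega}/4$. Markov's inequality gives $\mathbb P(Z\ge\frac12,\ \|\alpha\|_2^2>2b)\le4e^{\Omega-2b}\le e^{-\Omega}/8$. The set of logs $\mathcal G=\{Z\ge\frac12,\ \|\alpha\|_2^2\le2b\}$ thus has probability at least $e^{-\Omega}/8$.

Suppose that $\mathcal F=\{\ln Z<-4b\}$ has probability greater than $\delta$. Then $\mathbb P(d(\cdot,\mathcal F)\ge2\sqrt b)<e^{-\Omega}/8$, so some $z\in\mathcal G$ has $d(z,\mathcal F)<2\sqrt b$. Hence some $z'\in\mathcal F$ satisfies $\sum_{t:z_t\ne z'_t}\alpha_t(z)\le2\sqrt2\,b$.

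Changing round $t$ lowers $\ln(1+X_t^\pi)$ by at most its original $X_t^\pi$. Jensen's inequality under the measure $\tilde\sigma$ of the log $z$ therefore gives

$$\ln Z(z')\ge\ln Z(z)-\sum_{t:z_t\ne z'_t}\alpha_t(z)\ge-\ln2-2\sqrt2\,b>-4b.$$

This contradicts $z'\in\mathcal F$. ∎

### C.2 Proof of Theorem 4.1 (Learning)

Write $\mathrm{KL}=\mathrm{KL}(\rho\|q)$, which we may assume finite. Let $\Phi=\int\exp(\sum_t\phi(\beta Y_t^\pi))\,dq(\pi)$.

**Upper bound on $\Phi$.** By (4.1), the variable $\Phi\cdot\mathbb E_{\pi\sim\hat\rho}(1+\beta\mu(\pi))^{-n}$ has mean at most one. By Markov's and Jensen's inequalities, with probability at least $1-\delta$,

$$\ln\Phi\le n\ln(1+\beta\mu(\hat\rho))+\ln(1/\delta).\tag{C.1}$$

**Lower bound on $\Phi$.** Let $\bar m=\mathbb E_{\pi\sim\rho}m_\pi=\beta(\mu(\rho)-B_\beta(\rho))$, and define

$$k_\pi=\max\Big\{0,\ln\frac{d\rho}{dq}(\pi)\Big\},\qquad g_\pi=n(m_\pi-\bar m)-2k_\pi.$$

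Since $\mathbb E_\rho k_\pi\le\mathrm{KL}+1/e$, we have $\mathbb E_\rho[g_\pi+2\mathrm{KL}+2]\ge1$. The sets $A_j=\{\pi:g_\pi+2\mathrm{KL}+2\ge j\}$, for integers $j\ge0$, therefore satisfy $\sum_j\rho(A_j)\ge1$. Since $\sum_je^{-j/20}<21$, some $j$ has $p\triangleq\rho(A_j)\ge e^{-j/20}/21$.

Treating the two signs of $m_\pi-\bar m$ separately, for $\pi\in A_j$ we get

$$n\ln\frac{1+m_\pi}{1+\bar m}-k_\pi\ge\min\{g_\pi,g_\pi/2\}\ge\frac j2-2\mathrm{KL}-2.$$

Let $\sigma=\rho(\cdot\,|A_j)$. The lower bound in (4.1) and a change of measure give

$$\ln\Phi\ge n\ln(1+\bar m)+\frac j2-2\mathrm{KL}-2+\ln p+\ln Z(\sigma).$$

We have $\Omega_\beta(\sigma)\le\Omega_\beta(\rho)+2\ln(1/p)$ and $9\ln(1/p)\le j/2+9\ln21$. By Lemma C.1, with probability at least $1-\delta$,

$$\ln\Phi\ge n\ln(1+\bar m)-2\mathrm{KL}-4\Omega_\beta(\rho)-4\ln(1/\delta)-38.\tag{C.2}$$

If $\bar m\le\beta\mu(\hat\rho)$, the claim is immediate. Otherwise, $\ln\frac{1+\bar m}{1+\beta\mu(\hat\rho)}\ge\frac12(\bar m-\beta\mu(\hat\rho))$, and combining (C.1) with (C.2) proves the theorem. ∎
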